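\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{\bfseries Convergence and divergence of directions for nonmonotone proximal gradient methods on definable problems without accumulation points}
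\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Under local Lipschitz continuity of the gradient and the Kurdyka--{\L}ojasiewicz property, a nonmonotone proximal gradient sequence converges as soon as it has an accumulation point. We study the remaining case, $\|x^k\|\to\infty$, for objectives that are bounded below and data that are definable in an arbitrary o-minimal structure. For smooth unconstrained problems, we prove that the average line search, which includes the monotone Armijo rule, forces $x^k/\|x^k\|$ to converge. This holds for all safeguarded trial stepsizes and needs no global bound on the curvature. Thus every run converges either to a stationary point or in direction. The same statement is false for the max line search with any memory $m\ge1$, already for a semialgebraic $C^2$ objective. For composite problems, both line searches give convergence in direction if the smooth part is affine, or if its gradient is globally Lipschitz continuous and the nonsmooth part is convex polyhedral. Neither of the last two conditions can be dropped. All counterexamples use varying trial stepsizes.\par}

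\section{Introduction}

We are concerned with the composite problem
\begin{equation}\label{Q}\tag{Q}
 \min_{x\in\X}\ q(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\X$, with $f\colon\X\to\R$ continuously differentiable and $g\colon\X\to\R\cup\{\infty\}$ proper and lower semicontinuous. A nonmonotone proximal gradient (NPG) method accepts a trial point if its objective value lies sufficiently far below a reference value $\Phi_k$. The two standard choices are
\[
 \Phi_{k+1}:=(1-p_k)\Phi_k+p_kq(x^{k+1})
 \qquad\text{and}\qquad
 \Phi_k:=\max_{0\le j\le\min\{m,k\}}q(x^{k-j}).
\]
The first is the \emph{average} line search of Zhang and Hager \cite{ZH}, and the second is the \emph{max} line search of Grippo, Lampariello and Lucidi \cite{GLL}. They become monotone for $p_k=1$ and $m=0$, respectively.

Recent work has removed two classical hypotheses from the theory of these methods, namely global Lipschitz continuity of $\nabla f$ and boundedness of the iterates. The monotone case is treated in \cite{KM,JKM}, the average line search in \cite{KL,JW}, and the max line search in \cite{JW,JW2}; see also the general frameworks \cite{QTPQ,LMS}. The outcome is the same for both rules. If $\nabla f$ is locally Lipschitz continuous and the sequence has an accumulation point at which $q$ has the Kurdyka--{\L}ojasiewicz (KL) property, then the sequence converges.

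One hypothesis on the sequence is still present: it must have an accumulation point. This often fails when the infimum is not attained, as in classification with the logistic loss or in low-rank tensor approximation. Moreover, along a convergent sequence, local Lipschitz continuity is as good as the global one. The difference between the two, and any resulting difference between the line searches, is therefore to be found in the case $\|x^k\|\to\infty$. The natural question there is whether the directions $x^k/\|x^k\|$ converge.

In continuous time, this is a version of Thom's gradient conjecture. At finite limit points it was proved for analytic functions in \cite{KMP} and for polynomially bounded o-minimal structures in \cite{KP}. At infinity it was proved for semialgebraic functions in \cite{Gr}, and the recent preprint \cite{DJK} addresses definable potentials. We make no claim of novelty for flows. Convergence in direction is also known for the training of homogeneous or nearly homogeneous networks after the data have been separated \cite{JT,Cai}, and for generic gradient descent near nondegenerate minimizers \cite{BBMS}. Without a tameness hypothesis it can fail even for the proximal point method on a convex function in the plane \cite{Ryu}.

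Results on flows do not transfer to line search methods. An accepted step may be far longer than the local curvature would suggest, so the iterates can zigzag across a valley forever. The path of the directions can then have infinite length (Example~\ref{ex:length}), which excludes the usual KL strategy of summing the steps.

We answer the question when $q$ is bounded below and $f,g$ are definable in an o-minimal structure, which need not be polynomially bounded. Under Assumption~\ref{ass}, the directions of a sequence without accumulation points behave as follows.
\begin{center}\small
\begin{tabular}{llll}
\hline
$g$ & $\nabla f$ & line search & directions\\
\hline
zero & locally Lipschitz & average & converge (Thm.~\ref{thm:avg})\\
zero & locally Lipschitz & max, $m\ge1$ & may diverge (Thm.~\ref{thm:fail})\\
convex polyhedral & globally Lipschitz & both & converge (Thms.~\ref{thm:avg}, \ref{thm:max})\\
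convex polyhedral & locally Lipschitz & both & may diverge (Ex.~\ref{ex:half})\\
convex quadratic & globally Lipschitz & both & may diverge (Ex.~\ref{ex:quad})\\
arbitrary & constant & both & converge (Thms.~\ref{thm:avg}, \ref{thm:max})\\
\hline
\end{tabular}
\end{center}
The positive results hold for all trial stepsizes in a fixed compact subset of $(0,\infty)$. The counterexamples vary the trial stepsize within an arbitrarily short interval. The first row is the main result, and the first two rows together separate the two line searches.

The proof replaces the iterates by chords of intermediate length, which behave like gradient steps on finitely many definable manifolds. It then constructs a Lyapunov function for the chords. Following a sequence along strata at polynomially separated scales is an idea from the analysis of the subgradient method by Lai and Song \cite{LS} and by Chzhen and Schechtman \cite{CS}. Our strata come from an integral estimate that is valid in every o-minimal structure. Control functions of the radius and the objective value go back to \cite{KMP}, and estimates along curves of least slope to \cite{Ku}.

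Section~\ref{sec:pre} collects facts on definable sets, and Section~\ref{sec:geo} contains the geometric part of the proof. The average and max line searches are studied in Sections~\ref{sec:avg} and~\ref{sec:max}. We close with some remarks in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

We write $\partial q$ for the limiting subdifferential, so that $\partial q=\nabla f+\partial g$, and we put $\dist(x,\emptyset):=\infty$. The letter $C$ denotes a positive constant that may change from line to line but does not depend on the running index or scale.

Fix an o-minimal structure on the real field. \emph{Definable} means definable in this structure, with real parameters. Examples are the semialgebraic sets and the structure generated by the exponential function \cite{Wi}. We freely use the monotonicity theorem, $C^1$ cell decomposition, definable choice, and the inequality $\dim(\overline S\setminus S)<\dim S$ for nonempty definable $S$; see \cite{vdD}.

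A family of maps $\varphi_a\colon I_a\to\R^n$ with $I_a\subset\R$ is definable if $\{(a,t,\varphi_a(t))\}$ is a definable set. Each $\varphi_a$ is then differentiable at all but finitely many points. Integrals of $\varphi_a'$ are Lebesgue integrals, so jumps are not counted.

\begin{lemma}\label{lem:facts}
\leavevmode
\begin{enumerate}[(a)]
\item For every definable family there is $C$ with $\int_{I_a}\|\varphi_a'\|\le C\sup\|\varphi_a\|$ for all $a$.
\item Let $\varphi$ be definable and $\varphi(\rho)=O(\rho^\alpha)$ as $\rho\to\infty$. Then $\rho\varphi'(\rho)=O(\rho^\alpha)$. If $\varphi$ is bounded, then $\int^\infty\|\varphi'\|<\infty$ and $\rho\varphi'(\rho)\to0$.
\item Let $q$ be lower semicontinuous and definable, and let $t\mapsto(x(t),w(t))$ be definable with $w(t)\in\partial q(x(t))$. Then $(q\circ x)'=\ip{w}{x'}$ for all but finitely many $t$.
\item A definable set of dimension at most $j\ge1$ is the union of a definable set of dimension less than $j$ and finitely many \emph{charts} $M=\Gamma(O)$. Here $O$ is an open definable subset of a $j$-dimensional linear subspace $T$, and $\Gamma(u)=u+\varphi(u)$, where $\varphi\colon O\to T^\perp$ is definable and $C^1$ with bounded derivative.
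\end{enumerate}
\end{lemma}
\begin{proof}
In (a), each coordinate has a uniformly bounded number of intervals of monotonicity. In (b), each coordinate of $\varphi'$ is eventually monotone and of constant sign, and one integrates it over $[\rho/2,\rho]$ or $[\rho,2\rho]$. Statement (c) follows from the projection formula of \cite{BDLS}, because a definable curve lies piecewise in a single stratum. Statement (d) is a weak form of the decomposition into L-regular cells in \cite{KP}.
\end{proof}

We call a definable function $\mu\ge0$ of one variable \emph{summable} if $\int^\infty\mu(\rho)\,d\rho/\rho<\infty$. Such a function tends to zero.

\begin{lemma}\label{lem:select}
Let $(S_\rho)_{\rho\ge1}$ be a definable family of sets, and let $\Theta(\rho,\cdot)\colon S_\rho\to[0,\infty)$ be a definable family of functions. Suppose that $\Theta(\rho,s(\rho))$ is summable for every definable selection $s(\rho)\in S_\rho$ defined for large $\rho$. Then there is a summable $\mu$ with $\Theta(\rho,\cdot)\le\mu(\rho)$ on $S_\rho$ for all large $\rho$.
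\end{lemma}
\begin{proof}
We may assume that $S_\rho\neq\emptyset$ for large $\rho$. Put $\mu(\rho):=\min\{1,\sup\Theta(\rho,\cdot)\}$ and choose a definable selection with $\Theta\ge\mu/2$. Then $\mu$ is summable, and so $\mu<1$ eventually.
\end{proof}

\section{Almost Conormal Sets and Limiting Directions}\label{sec:geo}

Let $\E:=\X\times\R$. In the application, the last coordinate is a reparametrized objective value, and the set $\Lambda$ below consists of exact or approximate normals to its graph.

\begin{definition}\label{def:con}
A definable set $\Lambda\subset\{(Q,\nu)\in\E\times\E\mid\|\nu\|=1\}$ is \emph{almost conormal} if, for every definable family $(Q_a,\nu_a)\colon I_a\to\Lambda$, there is $C$ such that
\[
 \int_{I_a}|\ip{\nu_a}{Q_a'}|\le C\big(1+\sup\|Q_a\|\big)^{2/3}\quad\text{for all }a.
\]
\end{definition}

The following assumption is in force throughout this section. The curve in it need not be definable.

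\begin{assumption}\label{ass:curve}
The set $\Lambda$ is almost conormal, $X\colon[\rho_0,\infty)\to\X$ is Lipschitz continuous, and $\sigma\colon[\rho_0,\infty)\to\R$ is bounded and measurable. For almost every $\rho$ with $n(\rho):=(X'(\rho),-\sigma(\rho))\ne0$, there is $Q\in\E$ with
\begin{equation}\label{eq:near}
 \big(Q,n(\rho)/\|n(\rho)\|\big)\in\Lambda,\qquad \|Q-(X(\rho),\rho)\|\le C\sqrt\rho .
\end{equation}
\end{assumption}

Our aim is to show that $X(\rho)/\rho$ converges. Put $N:=\dim\E$, $\beta:=1/(12N+15)$ and $\alpha_j:=1-4(j+1)\beta$. Then
\[
 \alpha_N-\beta=2/3,\qquad \alpha_j+3\beta=\alpha_{j-1}-\beta<1\quad(1\le j\le N).
\]

We construct definable sets $Z_N,\dots,Z_0$ with $\dim Z_j\le j$. Let $Z_N$ be the set of all $Q$ that occur in $\Lambda$. Given $Z_j$ with $j\ge1$, split it into a set $Z'$ of dimension less than $j$ and charts, as in Lemma~\ref{lem:facts}(d). For a chart $M=\Gamma(O)$ and $P\in M$, let $\Pi_P$ be the orthogonal projection onto $T_PM$. Let $\Lambda_M$ be the set of pairs $(Q,\nu)$ with $Q\in M$ and $\nu$ a unit normal to $M$ at $Q$. We call $P\in M\setminus\{0\}$ \emph{flat} if
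\begin{equation}\label{eq:flat}
 \|\Pi_P\nu\|\le\|P\|^{-\beta}\quad\text{for all }(Q,\nu)\in\Lambda\cup\Lambda_M\text{ with }\|Q-P\|\le\|P\|^{\alpha_j+\beta}.
\end{equation}
Let $O^*$ be the set of $u\in O$ for which $\Gamma(u)$ is not flat. Define $Z_{j-1}$ as the union of $Z'$ and, over all charts, the sets $\overline M\setminus M$ and $\Gamma(O\cap\operatorname{bd}O^*)$. Finally, we call $P\in M$ \emph{regular} if
\[
 \dist(P,Z_{j-1})>\|P\|^{\alpha_j+3\beta}.
\]
Let $K_0\ge1$ bound the derivatives of all the maps $\Gamma$.

\begin{lemma}\label{lem:regular}
Let $P$ be a regular point of a chart $M$ of dimension $j$, with $\|P\|$ sufficiently large. Then $P$ is flat, and
\begin{equation}\label{eq:secant}
 \|(I-\Pi_P)(\tilde P-P)\|\le K_0\|P\|^{-\beta}\|\tilde P-P\|
\end{equation}
for all $\tilde P\in M$ with $\|\tilde P-P\|\le\|P\|^{\alpha_j+\beta}/K_0$.
\end{lemma}
\begin{proof}
Write $P=\Gamma(u_0)$, and let $\mathcal B\subset T$ be the ball of radius $s:=\|P\|^{\alpha_j+3\beta}/K_0$ around $u_0$. If a segment from $u_0$ in $\mathcal B$ left $O$, then $\Gamma$ would have a limit in $\overline M\setminus M$ at the first exit point, within distance $K_0s$ of $P$. This contradicts regularity, so $\mathcal B\subset O$. Regularity also shows that $\mathcal B$ misses $\operatorname{bd}O^*$.

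Suppose that $P$ is not flat. Then $\mathcal B\subset O^*$. Fix, independently of $P$, a definable map $u\mapsto(Q(u),\nu(u))$ on $O^*$ that violates \eqref{eq:flat} at $\Gamma(u)$. Take orthonormal coordinates in $T$ and a cube inscribed in $\mathcal B$. On this cube, $\|P\|/2\le\|\Gamma\|\le2\|P\|$. Along any segment of the cube parallel to the $i$th axis,
\[
 \int|\ip{\nu}{\partial_i\Gamma}|\le\int\|\partial_i(\Gamma-Q)\|+\int|\ip{\nu}{\partial_iQ}|
 \le C\|P\|^{\alpha_j+\beta}+C\|P\|^{2/3}.
\]
Here we used Lemma~\ref{lem:facts}(a), Definition~\ref{def:con}, and the fact that $\ip{\nu}{\partial_iQ}=0$ almost everywhere on the part of the segment where $(Q,\nu)\in\Lambda_M$. On the other hand, a unit tangent vector of $M$ is a combination of the $\partial_i\Gamma$ with coefficients in $[-1,1]$. Hence
\[
 \sum_i|\ip{\nu}{\partial_i\Gamma}|\ge\|\Pi_{\Gamma}\nu\|\ge(2\|P\|)^{-\beta}.
\]
Fubini's theorem gives $s^j\|P\|^{-\beta}\le Cs^{j-1}\|P\|^{\alpha_j+\beta}$, which is false for large $\|P\|$. Thus $P$ is flat.

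Now join $P$ and $\tilde P$ by the image under $\Gamma$ of a segment in $\mathcal B$. This arc has length at most $K_0\|\tilde P-P\|\le\|P\|^{\alpha_j+\beta}$. At each of its points $Q$, flatness gives $\|\Pi_P(I-\Pi_Q)\|\le\|P\|^{-\beta}$. The two tangent spaces have equal dimension, so $\|(I-\Pi_P)\Pi_Q\|$ obeys the same bound. Integration along the arc yields \eqref{eq:secant}.
\end{proof}

If a gradient curve is parametrized by the value of the function, its velocity $e$ makes $(e,-\|e\|^2)$ normal to the graph. The next result recovers this relation for suitable chords of $X$.

\begin{proposition}\label{prop:chord}
There are a rational $\omega\in(0,1)$, a finite family $\mathcal M$ of definable $C^1$ submanifolds of $\E$, a set $\Omega\subset[1,\infty)$ with $\int_\Omega\rho^{\omega-1}d\rho<\infty$, and a Lipschitz curve $Y$ defined for large $\rho$, with the following properties.
\begin{enumerate}[(a)]
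\item $Y$ has finitely many affine pieces on each bounded interval, and $Y(\rho)-X(\rho)=o(\rho)$.
\item For almost every large $\rho\notin\Omega$, there are $M\in\mathcal M$, $P\in M$ and $\nu\perp T_PM$ with
\[
 \|(Y(\rho),\rho)-P\|\le\rho^{1-\omega},\qquad
 \big\|\big(Y'(\rho),-\|Y'(\rho)\|^2\big)-\nu\big\|\le\rho^{-\omega}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We work on $[R,2R]$, where $R$ is a large power of two. There $\|(X(\rho),\rho)\|$ is comparable to $R$. For a chart $M$ of dimension $j$, put $\lambda_M:=R^{\alpha_j}$.

\textbf{Step 1: a covering.} Let $\rho$ satisfy $n(\rho)\ne0$ and \eqref{eq:near}. Then $(X(\rho),\rho)$ lies within $CR^{\alpha_N-\beta}$ of a point of $Z_N$. Suppose it lies within $CR^{\alpha_j-\beta}$ of a point of $Z_j$ that is not a regular point of a chart of $Z_j$. Then it lies within $CR^{\alpha_{j-1}-\beta}$ of a point of $Z_{j-1}$. Since $Z_0$ is finite and $R$ is large, this descent stops at some $j\ge1$. Consequently, up to a null set, $\{n\ne0\}$ is covered by the closed sets
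\[
 S_M:=\big\{\rho\in[R,2R]\ \big|\ \dist\big((X(\rho),\rho),M_{\rm reg}\big)\le C\lambda_MR^{-\beta}\big\},
\]
where $M_{\rm reg}$ is the set of regular points of $M$.

\textbf{Step 2: windows.} We treat the charts one after another in order of nonincreasing $\lambda_M$, starting with the single interval $[R,2R]$. When $M$ is treated, cut the remaining intervals at the multiples of $\lambda_M$. From each closed piece $I$ that meets $S_M$, remove the convex hull of $I\cap S_M$, and call it a \emph{window of $M$}. At most two intervals remain from each piece, and their interiors miss $S_M$.

By induction, the number of pieces in the round of $M$ is at most $CR/\lambda_M$. The windows have disjoint interiors, and $n=0$ almost everywhere outside them. Let $Y$ be the affine interpolant of $X$ on each window and equal to $X$ elsewhere. Since $\lambda_M=o(R)$, property (a) holds.

Let $\Omega\cap[R,2R]$ consist of those windows of any $M$ that are shorter than $\lambda_MR^{-\beta/2}$. Its measure is at most $CR^{1-\beta/2}$. Thus the integral condition holds with $\omega:=\beta/3$.

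\textbf{Step 3: long windows.} Consider any other window $[a,a+\ell]$ of $M$, and write $\lambda:=\lambda_M$. Choose $P,\tilde P\in M_{\rm reg}$ within $C\lambda R^{-\beta}$ of the two endpoints of the curve $(X(\rho),\rho)$ over the window. The curve, the points $Q$ from \eqref{eq:near}, and $\tilde P$ all lie within $C\lambda$ of $P$. For large $R$, Lemma~\ref{lem:regular} and \eqref{eq:flat} therefore apply.

Let $\bar n=(e,-\bar\sigma)$ be the mean of $n$ over the window, so that $e=Y'$. By \eqref{eq:flat} and \eqref{eq:secant},
\[
 \|\Pi_P\bar n\|\le CR^{-\beta},\qquad
 \|(I-\Pi_P)(e,1)\|\le C\lambda R^{-\beta}/\ell\le CR^{-\beta/2}.
\]
Both $\bar n$ and $(e,1)$ are bounded. It follows that
\[
 \big|\|e\|^2-\bar\sigma\big|=|\ip{\bar n}{(e,1)}|\le CR^{-\beta/2}.
\]
Hence (b) holds on this window with $\nu:=(I-\Pi_P)\bar n$. Outside the windows we have $Y'=0$, and (b) holds with $M=\E$ and $\nu=0$. So we let $\mathcal M$ consist of the charts and $\E$.
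\end{proof}

\begin{theorem}\label{thm:curve}
Under Assumption~\ref{ass:curve}, the limit $\lim_{\rho\to\infty}X(\rho)/\rho$ exists.
\end{theorem}
\begin{proof}
We show that $Y(\rho)/\rho$ has finite length. Put $b:=\rho^{-\omega}$, and let a dot denote $\rho\,d/d\rho$. Let $K$ bound $\|Y(\rho)/\rho\|$ and $\|Y'\|$, and put $J:=[-1,K^2+1]$. For $\rho\ge1$, let $\mathcal D_\rho$ be the set of triples $(H,z,e)\in J\times\X\times\X$ with $\|z\|,\|e\|\le K$ such that
\begin{equation}\label{eq:D}
 \big|H-\tfrac12\|z\|^2\big|\le b,\qquad
 \|(z,1)-P/\rho\|\le b,\qquad
 \|(e,-\|e\|^2)-\nu\|\le b
\end{equation}
for some $M\in\mathcal M$, $P\in M$ and $\nu\perp T_PM$. This family is definable. We always write $y:=e-z$.

\textbf{Step 1: two relations.} Along a definable selection of triples, we can choose $(M,P,\nu)$ definably as well. Then $\nu$ is bounded, and it is orthogonal to the derivative of $P$ at all but finitely many parameters.

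First let $H\mapsto(H,z,e)\in\mathcal D_\rho$ be a definable family indexed by $\rho$. With $p:=P/\rho-(z,1)$, orthogonality gives $|\ip{e}{\partial_Hz}|\le b\|\partial_Hz\|+C\|\partial_Hp\|$. Moreover,
\[
 1+\ip{y}{\partial_Hz}=\ip{e}{\partial_Hz}+\partial_H\big(H-\tfrac12\|z\|^2\big).
\]
By \eqref{eq:D} and Lemma~\ref{lem:facts}(a),
\begin{equation}\label{eq:level}
 \int\big|1+\ip{y}{\partial_Hz}\big|\,dH\le Cb.
\end{equation}

Next let $\rho\mapsto(H,z,e)\in\mathcal D_\rho$ be definable. By Lemma~\ref{lem:facts}(b), $\dot z$ is bounded, $dP/d\rho=(z+\dot z,1)+O(b)$, and $\dot H=\ip{z}{\dot z}+O(b)$. Orthogonality now reads $\ip{z+y}{\dot z-y}=O(b)$, that is,
\begin{equation}\label{eq:radial}
 \ip{z}{y}+\|y\|^2=\dot H+\ip{y}{\dot z}+O(b).
\end{equation}

\textbf{Step 2: a first control function.} Whenever $\mathcal D_\rho$ contains triples with first entry $H$, choose definably one of them, $(H,\tilde z,\tilde e)$, for which $\|\tilde y\|$ exceeds the infimum of $\|y\|$ by at most $b$. Where $\partial_H\tilde z$ exists, set
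\[
 \vartheta(\rho,H):=
 \begin{cases}
  b^{-1/2}&\text{if }|1+\ip{\tilde y}{\partial_H\tilde z}|>1/2,\\
  \min\{b^{-1/2},\,1+\|\partial_H\tilde z\|_1\}&\text{otherwise.}
 \end{cases}
\]
Here $\|\cdot\|_1$ refers to fixed orthonormal coordinates. At all other points set $\vartheta:=1$. Put
\[
 V(\rho,H):=\int_{-1}^H\vartheta(\rho,h)\,dh,\qquad \kappa:=1/\vartheta\in[b^{1/2},1].
\]
By \eqref{eq:level} and Lemma~\ref{lem:facts}(a), $V$ is bounded. It is also definable. Indeed, $J$ splits into boundedly many intervals with definable endpoints, and on each of them $\vartheta$ is the derivative of $H$, of $b^{-1/2}H$, or of $H+\sum_i\pm\tilde z_i$.

In the second case of the definition, $\|\tilde y\|\,\|\partial_H\tilde z\|_1\ge1/2$. Hence there is a closed definable set $\Sigma\subset\R^2$ with $\dim\Sigma\le1$, outside which $V$ is $C^1$, $\partial_HV=\vartheta$, and
\begin{equation}\label{eq:kappa}
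 \kappa(\rho,H)\le2\|y\|+2b^{1/2}\quad\text{for all }(H,z,e)\in\mathcal D_\rho.
\end{equation}
All pointwise statements below refer to $(\rho,H)\notin\Sigma$ with $\rho$ large.

Let $\xi:=-\kappa\rho\,\partial_\rho V$. Along any definable curve $H(\rho)$, we have
\begin{equation}\label{eq:xi}
 \dot H-\xi=\kappa\dot V.
\end{equation}
Both $|\dot H|$ and $|\dot V|$ are summable by Lemma~\ref{lem:facts}(b). Thus Lemma~\ref{lem:select} gives $|\xi|\le1$. Along a definable selection of $\mathcal D_\rho$, \eqref{eq:radial} and \eqref{eq:xi} give
\[
 \frac{|\ip{z}{y}+\|y\|^2-\xi|}{\|y\|+\kappa}\le|\dot V|+\|\dot z\|+O(b^{1/2}),
\]
and the right-hand side is summable. By Lemma~\ref{lem:select}, there is a summable $\mu$ such that
\begin{equation}\label{eq:drift}
 \ip{z}{y}-\xi\le-\|y\|^2+\mu\,(\|y\|+\kappa)\quad\text{for all }(H,z,e)\in\mathcal D_\rho.
\end{equation}

\textbf{Step 3: truncation.} The function $V$ may be too steep where $\|y\|$ is of order $\mu$. We therefore put
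\[
 \varepsilon:=10\mu+b^{1/2},\qquad
 W(\rho,H):=\int_{-1}^H\min\{\vartheta(\rho,h),1/\varepsilon(\rho)\}\,dh.
\]
Then $\varepsilon$ is summable, and $W$ is bounded and definable for the same reasons as $V$. Enlarge $\Sigma$ so that $W$ is $C^1$ outside it, with $\partial_HW=1/\max\{\kappa,\varepsilon\}$. For large $\rho$, the fiber of $\Sigma$ is finite and $W(\rho,\cdot)$ is $b^{-1/2}$-Lipschitz. Hence $W$ is jointly continuous at all points with $\rho$ large, including those of $\Sigma$.

Along a definable curve $H(\rho)$, \eqref{eq:xi} yields
\[
 \rho\,\partial_\rho W+\xi\,\partial_HW=\dot W-(\kappa\,\partial_HW)\dot V,\qquad 0\le\kappa\,\partial_HW\le1.
\]
By Lemma~\ref{lem:select} again, there is a summable $\tilde\mu$ with
\begin{equation}\label{eq:W}
 |\rho\,\partial_\rho W+\xi\,\partial_HW|\le\tilde\mu.
\end{equation}

\textbf{Step 4: integration along $Y$.} Fix a large $\rho_1$ and any $\rho_2>\rho_1$. On $[\rho_1,\rho_2]$ put $z:=Y/\rho$, $e:=Y'$ and $H:=\frac12\|z\|^2+s$, where $0<s<\rho_2^{-\omega}$. Then $\dot z=y$ and $\dot H=\ip{z}{y}$. By Fubini's theorem, we can choose $s$ so that $(\rho,H(\rho))\notin\Sigma$ almost everywhere. The function $W(\rho,H(\rho))$ is continuous and definable on $[\rho_1,\rho_2]$, hence absolutely continuous. By \eqref{eq:W},
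\[
 \dot W\le\tilde\mu+(\ip{z}{y}-\xi)\,\partial_HW\quad\text{almost everywhere.}
\]
On $\Omega$, the last term is at most $Cb^{-1/2}$. Off $\Omega$, we have $(H,z,e)\in\mathcal D_\rho$, and \eqref{eq:kappa} and \eqref{eq:drift} give
\[
 \ip{z}{y}-\xi\le-\|y\|^2+\mu(3\|y\|+2\varepsilon).
\]
If $\|y\|\ge\varepsilon$, this is at most $-\|y\|^2/2$, while $\partial_HW\ge1/(4\|y\|)$. If $\|y\|<\varepsilon$, it is at most $\varepsilon^2/2$, while $0<\partial_HW\le1/\varepsilon$. Since $y$ is bounded, we obtain in all cases
\[
 \dot W+\tfrac18\|\dot z\|\le\tilde\mu+\varepsilon+Cb^{-1/2}\mathbf 1_\Omega.
\]
Integrate against $d\rho/\rho$. As $W$ is bounded, $\int_{\rho_1}^{\rho_2}\|dz/d\rho\|\,d\rho$ is bounded independently of $\rho_2$. Thus $Y(\rho)/\rho$ converges, and so does $X(\rho)/\rho$.
\end{proof}

\section{The NPG Method with Average Line Search and Directional Convergence}\label{sec:avg}

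We consider the method of \cite{JW}, allowing any $p_{\min}>0$ as in \cite{KL}. All sequences are understood to be infinite.

\begin{algorithm}[Average line search]\label{alg:avg}
Fix $\tau>1$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$, $\delta\in(0,1)$, $p_{\min}\in(0,1]$ and $x^0\in\dom q$. Put $\Phi_0:=q(x^0)$. For $k=0,1,\dots$:
\begin{enumerate}[1.]
\item Pick $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$. For $\gamma=\gamma_k^0,\tau\gamma_k^0,\tau^2\gamma_k^0,\dots$, compute a minimizer $x^+$ of
\[
 x\mapsto\ip{\nabla f(x^k)}{x-x^k}+\frac\gamma2\|x-x^k\|^2+g(x),
\]
until
\begin{equation}\label{eq:accept}
 q(x^+)\le\Phi_k-\delta\frac{\gamma}{2}\|x^+-x^k\|^2.
\end{equation}
Set $\gamma_k:=\gamma$ and $x^{k+1}:=x^+$.
\item Pick $p_k\in[p_{\min},1]$ and set $\Phi_{k+1}:=(1-p_k)\Phi_k+p_kq(x^{k+1})$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{ass}
The function $q$ is bounded below, $g$ has an affine minorant, $\nabla f$ is locally Lipschitz continuous, and $f$ and $g$ are definable.
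\end{assumption}

Our positive results concern the following three cases.
\begin{enumerate}[(A)]
\item $g\equiv0$.
\item $\nabla f$ is globally Lipschitz continuous, and the epigraph of $g$ is a convex polyhedron.
\item $f$ is affine.
\end{enumerate}
Write $d^k:=x^{k+1}-x^k$ and $v^k:=-\gamma_kd^k$.

\begin{proposition}\label{prop:merit}
Let Assumption~\ref{ass} hold, and let $\{x^k\}$ be generated by Algorithm~\ref{alg:avg}. Then $\Phi_k\ge q(x^k)$, and $\{\Phi_k\}$ is nonincreasing with a finite limit $q_*$. Moreover, there are $B\ge1$ and a nonincreasing sequence $U_k\to0$ such that, with $\Delta_k:=U_k-U_{k+1}$,
\begin{equation}\label{eq:merit}
 \gamma_k\|d^k\|^2+|q(x^k)-q_*-U_k|+|q(x^{k+1})-q_*-U_k|\le B\Delta_k\quad(k\ge1).
\end{equation}
\end{proposition}
\begin{proof}
We have $\Phi_k-\Phi_{k+1}=p_k(\Phi_k-q(x^{k+1}))$. By \eqref{eq:accept}, it follows that $q(x^{k+1})\le\Phi_{k+1}\le\Phi_k$ and
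\[
 \delta\frac{\gamma_k}{2}\|d^k\|^2\le\Phi_k-q(x^{k+1})\le\frac{\Phi_k-\Phi_{k+1}}{p_{\min}}.
\]
Put $U_k:=\frac12(\Phi_{k-1}+\Phi_k)-q_*$, so that $2\Delta_k=\Phi_{k-1}-\Phi_{k+1}$. The last display, used at $k-1$ and $k$, gives \eqref{eq:merit}.
\end{proof}

In case (A), put $\hat x^k:=x^k$ and $w^k:=v^k$. In cases (B) and (C), put $\hat x^k:=x^{k+1}$ and $w^k:=v^k+\nabla f(x^{k+1})-\nabla f(x^k)$. After enlarging $B$, the optimality condition of the subproblem gives
\begin{equation}\label{eq:subgrad}
 w^k\in\partial q(\hat x^k),\qquad\|w^k\|\le B\|v^k\|.
\end{equation}
If $\nabla f$ is globally $L$-Lipschitz, every trial point satisfies
\begin{equation}\label{eq:desc}
 q(x^+)\le q(x^k)+\tfrac12(L-\gamma)\|x^+-x^k\|^2.
\end{equation}
In that case, $\gamma_k\le\max\{\gamma_{\max},\tau L/(1-\delta)\}$.

In the next four lemmas we suppose that Assumption~\ref{ass} and one of (A), (B), (C) hold, and that $\|x^k\|\to\infty$. The reference values enter only through \eqref{eq:merit} and the bound on $\gamma_k$ just obtained. By shifting $q$ and discarding finitely many iterates, we arrange that $q_*=0$ and $U_k\le1$. Then $\|d^k\|\le C\sqrt{\Delta_k}\le C$. Also $U_k>0$, because the sequence is not eventually constant. We write $c_k:=q(\hat x^k)$, so that $|c_k-U_k|\le B\Delta_k$.

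We say that $k$ is \emph{interior} to an interval $J=[a,a']\subset[0,1]$ if
\[
 a<U_k-2B\Delta_k\quad\text{and}\quad U_k+2B\Delta_k<a'.
\]
In that case $c_k,U_k,U_{k+1}\in(a,a')$.

\begin{lemma}\label{lem:boundary}
The sum of $\|d^k\|$ over all $k$ with $U_k\in J$ that are not interior to $J$ is at most $C\sqrt{a'}$, with $C$ independent of $J$.
\end{lemma}
\begin{proof}
At most one such $k$ has $U_{k+1}<a$, and for it $\Delta_k\le a'$. Consider the others. If $U_k-a\le2B\Delta_k$, then
\[
 \Delta_k\le U_k-a\le a',\qquad U_{k+1}-a\le\big(1-\tfrac1{2B}\big)(U_k-a).
\]
If $a'-U_k\le2B\Delta_k$, then
\[
 \Delta_k\le a'-U_{k+1}\le a',\qquad a'-U_{k+1}\ge\big(1+\tfrac1{2B}\big)(a'-U_k).
\]
In each of the two classes, $\sum\sqrt{\Delta_k}$ is therefore dominated by a geometric series whose largest term is $\sqrt{a'}$.
\end{proof}

We next find a definable function that measures the size of the iterates by their level.

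\begin{lemma}\label{lem:gauge}
There is a definable, strictly decreasing $C^1$ function $\psi\colon(0,\bar c)\to(1,\infty)$ with $\psi(c)\to\infty$ as $c\downarrow0$, such that $\|x^k\|\le\psi(U_k)$ for all large $k$ and $\limsup_k\|x^k\|/\psi(U_k)\ge1/2$.
\end{lemma}
\begin{proof}
For $R\ge1$ and $c\in[0,1]$, let
\[
 \varphi_R(c):=\sup\{1/\|w\|\mid\|x\|\le2R,\ q(x)=c,\ w\in\partial q(x)\}\in[0,\infty],
\]
with $\sup\emptyset:=0$. By Lemma~\ref{lem:facts}(c), any definable selection $c\mapsto(x,w)$ from these sets satisfies $1\le\|w\|\|x'\|$ almost everywhere. If $\varphi_R$ were infinite on an interval, we would obtain a definable family of arbitrarily long curves in a fixed ball, contrary to Lemma~\ref{lem:facts}(a). Where $0<\varphi_R<\infty$, choose definably a pair $(x_R(c),w_R(c))$ with $2/\|w_R\|\ge\varphi_R$. Then $\varphi_R\le2\|x_R'\|$ almost everywhere.

Fix $\eta>0$. By cell decomposition, for large $R$ the interval $[0,1]$ is divided by finitely many definable functions of $R$, which we call \emph{markers}, as follows. Between consecutive markers, either $\varphi_R=0$, or $\varphi_R$ is positive, finite and monotone, and each coordinate of $x_R$ is $C^1$, monotone, and stays between consecutive multiples of $\eta R$. We choose $\eta$ so small that
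\[
 \int_J\varphi_R\le\frac{R}{12B^2}
\]
for every interval $J=[a,a']$ between consecutive markers.

Let $k$ be interior to $J$, with $\|\hat x^k\|\le2R$. Since $\|v^k\|\|d^k\|\le B\Delta_k$, \eqref{eq:subgrad} gives $\|d^k\|\le B^2\Delta_k\varphi_R(c_k)$. For all $c\in[U_{k+1},U_k]$, we have
\[
 a+\tfrac13(c-a)\le c_k\le a'-\tfrac13(a'-c).
\]
By monotonicity, $\varphi_R(c_k)$ is bounded by the value of $\varphi_R$ at the left bound if $\varphi_R$ is nonincreasing on $J$, and at the right bound otherwise. Integrating over $c$ and summing, we find that these steps have total length at most $3B^2\int_J\varphi_R\le R/4$. By Lemma~\ref{lem:boundary}, all steps with $U_k\in J$ and $\|\hat x^k\|\le2R$ have total length at most $R/4+C$.

Let $k(R)$ be the first index with $\|x^k\|\ge R$. From $k(R/2)$ to $k(R)$, the sequence travels at least $R/2-C$, and it stays in the ball of radius $2R$ if $R$ is large. Hence, for every large $R$, the interval $[U_{k(R)},U_{k(R/2)}]$ contains a marker. Keep only those markers for which this happens on an unbounded set of $R$. By the monotonicity theorem, each of them eventually decreases strictly to zero. One of them, say $c^*(R)$, is eventually the largest. Let $\psi$ be its inverse.

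We have $U_{k(R)}\le c^*(R)$ for all large $R$. Taking $R=\|x^k\|$ gives $U_k\le c^*(\|x^k\|)$, which is the first assertion. On an unbounded set of $R$, we also have $U_{k(R/2)}\ge c^*(R)$, and so $\psi(U_{k(R/2)})\le R\le2\|x^{k(R/2)}\|$.
\end{proof}

Put $A:=-\psi'$ and $\rho_k:=\psi(U_k)$. After decreasing $\bar c$, the function $A$ is strictly decreasing and
\begin{equation}\label{eq:A}
 1\le A(c)\le\psi(c)^2/c.
\end{equation}
Indeed, $A$ is not integrable at zero, and $c\,(1/\psi)'(c)\to0$ by Lemma~\ref{lem:facts}(b) in the variable $1/c$. We may also assume that
\begin{equation}\label{eq:slope}
 A(c)\|w\|\ge1/3\quad\text{if }q(x)=c\in(0,\bar c),\ \|x\|\le2\psi(c),\ w\in\partial q(x).
\end{equation}
Otherwise there is a definable curve $(x(\rho),w(\rho))$ of violations with $\psi(q(x(\rho)))=\rho$ for all large $\rho$. Lemma~\ref{lem:facts}(c) gives $1\le A\|w\|\|x'\|$. Lemma~\ref{lem:facts}(b), applied to $x/\rho$, gives $\|x'\|\le2+o(1)$. This is a contradiction.

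For every large power of two $R$, cut the interval $\{c\mid R\le\psi(c)\le2R\}$ at the points where $A$ is a power of two or $\psi-R$ is a multiple of $\sqrt R$. Call $k$ \emph{good} if it is interior to one of the resulting intervals, and \emph{bad} otherwise. From now on, only large $k$ are considered.

\begin{lemma}\label{lem:good}
The bad steps with $\rho_k\in[R,2R]$ have total length at most $C\sqrt R$. Every good $k$ with $\rho_k\in[R,2R]$ satisfies $\psi(c_k)\in[R,2R]$, $|\psi(c_k)-\rho_k|\le\sqrt R$, and
\begin{equation}\label{eq:good}
 A(c_k)\|v^k\|\ge\frac1{3B},\qquad
 \frac{\|d^k\|}{6B^2}\le\frac{A(c_k)\Delta_k}{2}\le\rho_{k+1}-\rho_k\le\sqrt R.
\end{equation}
\end{lemma}
\begin{proof}
At most $\sqrt R+1$ right endpoints come from the grid for $\psi$. At an endpoint $c$ with $A(c)=2^j$, \eqref{eq:A} gives $j\ge0$ and $c\le\min\{1,4R^22^{-j}\}$. So the square roots of all right endpoints sum to at most $C\sqrt R$, and Lemma~\ref{lem:boundary} gives the first claim.

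For good $k$, the numbers $c_k,U_k,U_{k+1}$ lie in one interval. On it, $\psi$ varies by at most $\sqrt R$, and $A$ by a factor of at most two. Moreover, $\|\hat x^k\|\le\rho_{k+1}\le2\psi(c_k)$. Now \eqref{eq:good} follows from \eqref{eq:slope}, \eqref{eq:subgrad} and $\|v^k\|\|d^k\|\le B\Delta_k$.
\end{proof}

For $x$ with $0<q(x)<\bar c$ and $v\in\X$, define
\[
 Q(x):=\big(x,\psi(q(x))\big),\qquad
 \nu(x,v):=-\frac{(A(q(x))v,1)}{\|(A(q(x))v,1)\|}.
\]

\begin{lemma}\label{lem:con}
There is an almost conormal set $\Lambda$ that contains $(Q(\hat x^k),\nu(\hat x^k,v^k))$ for all good $k$.
\end{lemma}
\begin{proof}
Along a definable curve $(y,v,w)$ with $w\in\partial q(y)$, Lemma~\ref{lem:facts}(c) gives
\begin{equation}\label{eq:defect}
 \ip{\nu(y,v)}{Q(y)'}=\frac{A\,\ip{w-v}{y'}}{\|(Av,1)\|},\qquad A=A(q(y)).
\end{equation}
In cases (A) and (C), we have $v^k=w^k$. There we take all pairs $(Q(y),\nu(y,v))$ with $v\in\partial q(y)$, and the integrals in Definition~\ref{def:con} vanish.

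In case (B), let the epigraph of $g$ be given by finitely many inequalities $\ip{a_i}{x}+a_i^0t\le b_i$. The slacks $s_i(x):=b_i-\ip{a_i}{x}-a_i^0g(x)$ are nonnegative and Lipschitz continuous on $\dom g$. For $x,y\in\dom g$ with $0<q(y)<\bar c$, write
\[
 d:=y-x,\qquad \rho:=\psi(q(y)),\qquad D:=f(y)-f(x)-\ip{\nabla f(x)}{d}.
\]
Let $G$ be the definable set of all $(x,y,v,\lambda)$ such that
\begin{gather}
 (v-\nabla f(x),-1)=\sum_i\lambda_i(a_i,a_i^0),\qquad\lambda_i\ge0,\qquad\lambda_is_i(y)=0,\label{eq:kkt}\\
 0<\|v\|\le C_1,\quad\|d\|\le C_1\|v\|,\quad\lambda_i\le C_1\rho,\quad\lambda_is_i(x)\le C_1\sqrt\rho\,\|v\|.\label{eq:bounds}
\end{gather}

For $C_1$ large, every good step yields an element $(x^k,x^{k+1},v^k,\lambda)$ of $G$. Indeed, \eqref{eq:kkt} is the optimality condition of the subproblem. The first two bounds hold because $d^k\ne0$ and $\gamma_k$ is bounded above and away from zero. By Carath\'eodory's theorem, we can take $\|\lambda\|\le C(1+\|v^k-\nabla f(x^k)\|)\le C\rho$. Finally, \eqref{eq:kkt}, \eqref{eq:merit} and \eqref{eq:good} give
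\[
 \sum_i\lambda_is_i(x)=q(x)-q(y)+D+\ip{v}{d}\le C\Delta_k\le C\sqrt\rho\,\|v\|.
\]

Let $\Lambda$ be the image of $G$ under $(Q(y),\nu(y,v))$. Any definable family in $\Lambda$ lifts to $G$ by definable choice. On $G$, we have $w:=v+\nabla f(y)-\nabla f(x)\in\partial q(y)$. Almost everywhere, $\lambda_i'=0$ where $\lambda_i=0$. So differentiation of \eqref{eq:kkt} gives $\ip{(v-\nabla f(x))'}{d}=\sum_i\lambda_i's_i(x)$. Together with $D'=\ip{w-v}{y'}-\ip{(\nabla f(x))'}{d}$, this yields
\[
 \ip{w-v}{y'}=D'+\ip{v'}{d}-\sum_i\lambda_i's_i(x).
\]
We have $|D|\le C\|v\|^2$. Where $\lambda_i>0$, we have $s_i(y)=0$, so $s_i(x)\le C\|v\|$, and hence $(1+\lambda_i)s_i(x)\le C\sqrt\rho\,\|v\|$. By \eqref{eq:defect}, almost everywhere,
\[
 |\ip{\nu}{Q'}|\le\frac{|\ip{w-v}{y'}|}{\|v\|}
 \le C\big|(\sqrt{|D|})'\big|+C\|v'\|+C\sqrt\rho\sum_i\big|(\log(1+\lambda_i))'\big|.
\]
With $S:=\sup\|Q\|\ge\sup\rho$, Lemma~\ref{lem:facts}(a) and \eqref{eq:bounds} bound the integral by $C+C\sqrt S\log(2+S)\le C(1+S)^{2/3}$.
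\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:avg}
Let Assumption~\ref{ass} and one of \textup{(A)}, \textup{(B)}, \textup{(C)} hold. Then every sequence generated by Algorithm~\ref{alg:avg} has exactly one of the following properties.
\begin{enumerate}[(i)]
\item It converges to a point $\bar x$ with $0\in\partial q(\bar x)$.
\item $\|x^k\|\to\infty$, and $x^k/\|x^k\|$ converges. Moreover, there is a definable decreasing function $\psi$ with $\|x^k\|/\psi(\Phi_k-q_*)\to1$, where $q_*=\lim_k\Phi_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lower semicontinuous definable functions have the KL property \cite{BDLS}. Under Assumption~\ref{ass}, accumulation points are stationary, and the sequence converges if it has an accumulation point with the KL property \cite{KL}. So it remains to treat the case $\|x^k\|\to\infty$.

Fix a large $k_0$. For good $k\ge k_0$ and $\rho\in(\rho_k,\rho_{k+1})$, put
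\[
 n(\rho)=(X'(\rho),-\sigma(\rho)):=\frac{1}{\rho_{k+1}-\rho_k}\Big(d^k,\ -\frac1{\gamma_kA(c_k)}\Big).
\]
Put $n:=0$ elsewhere, and let $X(\rho_{k_0}):=x^{k_0}$. By \eqref{eq:good}, we have $1/(\gamma_kA(c_k))\le3B\|d^k\|$, and $n$ is bounded.

The curve $X$ performs exactly the good steps. Summing the first estimate of Lemma~\ref{lem:good} over the powers of two gives
\[
 \|X(\rho_k)-x^k\|\le C\sqrt{\rho_k}.
\]
On a good interval, we thus have $\|(X(\rho),\rho)-Q(\hat x^k)\|\le C\sqrt\rho$. There we also have $n/\|n\|=\nu(\hat x^k,v^k)$. By Lemma~\ref{lem:con}, Assumption~\ref{ass:curve} holds. Theorem~\ref{thm:curve} shows that $x^k/\rho_k$ converges to some $z$, and $z\ne0$ by Lemma~\ref{lem:gauge}. Hence $x^k/\|x^k\|\to z/\|z\|$.

Since the steps are bounded, it also follows that $\rho_{k+1}/\rho_k\to1$. Finally, $U_{k+1}\le\Phi_k-q_*\le U_k$, so the last assertion holds with $\|z\|\psi$ in place of $\psi$.
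\end{proof}

In case (A), the proof of (ii) uses no Lipschitz continuity of $\nabla f$ at all. It does not use the backtracking either. It applies to any gradient sequence with $\|x^k\|\to\infty$ whose stepsizes are bounded above and satisfy \eqref{eq:accept}, with $\Phi_k$ updated as in Step~2.

Case (A) covers every polynomial least-squares problem. It also covers the logistic or cross-entropy loss of any feedforward network with sigmoid, tanh or softplus activations, since these losses are smooth, nonnegative and definable \cite{Wi}. Neither homogeneity of the network nor separation of the data is required.

We turn to examples. Let $\gamma_{\min}<\gamma_{\max}$, with all other parameters arbitrary. Multiplying $f$, $g$ and all values of $\gamma$ by a common positive factor does not change the iterates. So we may assume that $\gamma_{\min}<1<\gamma_{\max}$. Fix $s\in(0,1/2)$ with $1/(1\pm s)\in[\gamma_{\min},\gamma_{\max}]$, and call $t=1/\gamma$ the stepsize. In the next three examples, every trial step satisfies \eqref{eq:accept} with $q(x^k)$ in place of $\Phi_k$. Hence both line searches accept it.

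\begin{example}[The directions can have infinite length]\label{ex:length}
Let $g\equiv0$ and $f(u,\zeta):=(1+u^2)^{-1}+\zeta^2$ on $\R^2$. Start with $u$ large and $|\zeta|=u^{-3}/2$. A step gives $u^+=u+2tu(1+u^2)^{-2}$ and $\zeta^+=(1-2t)\zeta$. By the intermediate value theorem, there is $t\in(1-s,1)$ with $2t-1=(u/u^+)^3$. This choice reverses the sign of $\zeta$ and preserves $|\zeta|=u^{-3}/2$, and $t\to1$ as $u\to\infty$.

The objective decreases by at least $(4+o(1))u^{-6}$, while the required decrease is $(5\delta/2+o(1))u^{-6}$. Each step changes the direction by $(1+o(1))u^{-4}$, which is comparable to the increment of $\log u$. Since $u\to\infty$, these changes have an infinite sum.
\end{example}

\begin{example}[Polyhedrality cannot be dropped in (B)]\label{ex:quad}
On $\R^2$, let $g(x):=x_1^2/2$, $q(x):=(1+2x_1^2+x_2^2)^{-1}$ and $f:=q-g$. Assumption~\ref{ass} holds, and $\nabla f$ is globally Lipschitz continuous. The subproblem gives
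\[
 x_1^+=x_1\Big(1+\frac{4q(x)^2}{\gamma+1}\Big),\qquad
 x_2^+=x_2\Big(1+\frac{2q(x)^2}{\gamma}\Big).
\]
Start with $x_1=x_2$ large and positive. Every step is accepted, because $\ip{\nabla q(x)}{x^+-x}\le-\gamma\|x^+-x\|^2$ and $\nabla^2q$ vanishes at infinity. The iterates tend to infinity, which forces $\sum_kq(x^k)^2=\infty$. A step changes $\log(x_1/x_2)$ by
\[
 q(x)^2\Big(\frac{2(\gamma-1)}{\gamma(\gamma+1)}+o(1)\Big).
\]
Alternating long phases with $t=1-s$ and $t=1+s$ therefore moves $x_1/x_2$ above $2$ and below $1/2$ infinitely often.
\end{example}

The remaining two constructions use points $(u,\zeta)\in\R^2\times\R$. Let $(r,\theta)$ be polar coordinates of $u$, with unit vectors $e_r,e_\theta$. Fix a semialgebraic $C^2$ function $\chi\colon\R\to[0,1]$ that vanishes on $(-\infty,1/8]$ and equals one on $[1/4,\infty)$. For small $\eta>0$, put $F_\pm(u):=r^{-2}(1\pm\eta\cos\theta)$. Then
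\[
 -\nabla F_\pm=r^{-3}\big(2(1\pm\eta\cos\theta)e_r\pm\eta\sin\theta\,e_\theta\big).
\]
The formulas for $f$ below are to be multiplied by $\chi(r/8)$. This makes $f$ semialgebraic and $C^2$ on $\R^3$, and changes nothing for $r\ge2$. We first fix $\eta$ small, and then start with $r$ large and $\theta=\pi/2$. The terms $o(1)$ refer to $r\to\infty$ and are uniform in $\theta$.

In both constructions, a cycle of two iterations changes $u$ by
\begin{equation}\label{eq:cycle}
 r^{-3}\Big(\big(2(1+t)+O(\eta)\big)e_r\pm(t-1)\eta\sin\theta\,e_\theta+o(1)\Big),
\end{equation}
where the sign is fixed and $t\in\{1-s,1+s\}$ can be chosen freely in each cycle. Thus $r\to\infty$. For $\theta\in[\pi/4,3\pi/4]$, the change of $\theta$ is comparable in size to the increment of $\log r$, and its sign is determined by $t$. Hence we can steer $\theta$ above $2\pi/3$ and below $\pi/3$ infinitely often, without leaving $[\pi/4,3\pi/4]$. As $\zeta$ stays bounded, the directions diverge.

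\begin{example}[Global Lipschitz continuity cannot be dropped in (B)]\label{ex:half}
Let $g$ be the indicator function of the half-space $\{\zeta\ge0\}$. Put $h(u):=2\eta r^{-4}(2+\cos\theta)$ and
\[
 f(u,\zeta):=F_+(u)-\big(1-\chi(\zeta/h)\big)h\zeta+\chi(\zeta/h)\,r^2(\zeta-h).
\]
Assumption~\ref{ass} holds. From $(u,0)$, the stepsize $1$ leads to $\tilde u=u-\nabla F_+(u)$ and $\tilde\zeta=h(u)$. Since $\tilde\zeta-h(\tilde u)=O(\eta r^{-8})$, we have $\chi(\zeta/h)=1$ near this point. There,
\[
 f=F_+(\tilde u)+O(\eta r^{-6}),\qquad
 \nabla_uf=\nabla F_+-r^2\nabla h+o(r^{-3}),\qquad
 \partial_\zeta f=\|\tilde u\|^2.
\]
A projected step of size $t$ therefore returns to $\zeta=0$. It changes $u$ by
\[
 tr^{-3}\big((2+O(\eta))e_r-\eta\sin\theta\,e_\theta+o(1)\big),
\]
so \eqref{eq:cycle} holds with the minus sign. Each of the two steps, of size $t'\in\{1,t\}$, decreases $q$ by $(4t'+O(\eta)+o(1))r^{-6}$. The required decrease is $(2\delta t'+O(\eta)+o(1))r^{-6}$. Hence all steps are accepted, and the directions diverge.
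\end{example}

\section{The NPG Method with Max Line Search and Directional Convergence}\label{sec:max}

\begin{algorithm}[Max line search]\label{alg:max}
Fix an integer $m\ge0$. Proceed as in Algorithm~\ref{alg:avg}, but omit Step~2 and use $\Phi_k:=\max_{0\le j\le\min\{m,k\}}q(x^{k-j})$ in \eqref{eq:accept}.
\end{algorithm}

Again $\Phi_k\ge q(x^k)$, and $\{\Phi_k\}$ is nonincreasing. Under Assumption~\ref{ass} it has a finite limit $q_*$. This time we need a bound on the curvature to obtain \eqref{eq:merit}. The backward induction below originates in \cite{GLL}, and quantitative versions appear in \cite{QTPQ,JW2}.

\begin{proposition}\label{prop:maxmerit}
Let Assumption~\ref{ass} hold, let $\nabla f$ be globally $L$-Lipschitz, and let $\{x^k\}$ be generated by Algorithm~\ref{alg:max}. Then \eqref{eq:merit} holds for some $B\ge1$ with $U_k:=\frac1{m+1}\sum_{i=k}^{k+m}\Phi_i-q_*$.
\end{proposition}
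\begin{proof}
Choose $j\in\{k+1,\dots,k+m+1\}$ with $q(x^j)=\Phi_{k+m+1}$. Put $E_i:=\Phi_k-q(x^i)\ge0$ for $k\le i\le j$, so that $E_j=(m+1)\Delta_k$. For $k\le i<j$, \eqref{eq:accept} and \eqref{eq:desc} give
\[
 \delta\frac{\gamma_i}{2}\|d^i\|^2\le E_{i+1},\qquad
 E_i\le E_{i+1}+\frac L2\|d^i\|^2\le\Big(1+\frac{L}{\delta\gamma_{\min}}\Big)E_{i+1}.
\]
Hence $E_k$, $E_{k+1}$ and $\gamma_k\|d^k\|^2$ are at most $C\Delta_k$. It remains to note that $0\le\Phi_k-q_*-U_k\le(m+1)\Delta_k$.
\end{proof}

\begin{theorem}\label{thm:max}
Let Assumption~\ref{ass} and one of \textup{(B)}, \textup{(C)} hold. Then every sequence generated by Algorithm~\ref{alg:max} satisfies (i) or (ii) of Theorem~\ref{thm:avg}.
\end{theorem}
\begin{proof}
An accumulation point is stationary, and by the KL property it is the limit of the whole sequence \cite{JW2}. If $\|x^k\|\to\infty$, then Proposition~\ref{prop:maxmerit} takes the place of Proposition~\ref{prop:merit}. Lemmas~\ref{lem:boundary}--\ref{lem:con} and the proof of Theorem~\ref{thm:avg} then apply. In the last step of that proof, one uses $U_k\le\Phi_k-q_*\le U_{k-m}$.
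\end{proof}

Case (A) is missing from Theorem~\ref{thm:max}, and it cannot be added. When the curvature is unbounded, a very short step can climb a wall of fixed height and so keep the reference value high.

\begin{theorem}\label{thm:fail}
Let $m\ge1$, $\tau>1$, $\delta\in(0,1)$ and $0<\gamma_{\min}<\gamma_{\max}$. There are a semialgebraic $C^2$ function $f\colon\R^3\to\R$ that is bounded below and a sequence generated by Algorithm~\ref{alg:max} with $g\equiv0$ such that $\|x^k\|\to\infty$, but neither $x^k/\|x^k\|$ nor $f(x^k)$ converges.
\end{theorem}
\begin{proof}
With the normalization and notation of the preceding examples, let
\[
 f(u,\zeta):=\big(1-\chi(r^4\zeta)\big)\big(F_+(u)-r^{-4}\zeta\big)+\chi(r^4\zeta)\Big(1+F_-(u)+\frac{\zeta^2}{2}\Big).
\]
The first summand vanishes for $\zeta\ge r^{-4}/4$, so $f$ is bounded below.

Start a cycle at $(u,\zeta)$ with $r^4\zeta\in(1/4,2)$. There $\nabla f=(\nabla F_-,\zeta)$, and the stepsize $1$ leads to $(\tilde u,0)$ with $\tilde u=u-\nabla F_-(u)$. The objective drops from $1+o(1)$ to $o(1)$ in a step of length $o(1)$, so this step is accepted. A step of size $t\in\{1-s,1+s\}$ then leads to
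\[
 u^+=\tilde u-t\nabla F_+(\tilde u),\qquad\zeta^+=t\|\tilde u\|^{-4}.
\]
For large $r$, we again have $\|u^+\|^4\zeta^+\in(1/4,2)$. Since $m\ge1$, the reference value for this second step is at least $f(u,\zeta)$. Moreover,
\[
 f(u,\zeta)-f(u^+,\zeta^+)=F_-(u)-F_-(u^+)+O(r^{-8})=\big(4(1+t)+O(\eta)+o(1)\big)r^{-6}.
\]
The decrease required by \eqref{eq:accept} is only $(2\delta t+O(\eta)+o(1))r^{-6}$. Thus the second step is accepted as well, and the cycle can be repeated.

The displacement $u^+-u$ is given by \eqref{eq:cycle} with the plus sign. So a suitable choice of the trial stepsizes makes the directions diverge. Finally, $f(x^{2k})\to1$ and $f(x^{2k+1})\to0$.
\end{proof}

On the same function, Theorem~\ref{thm:avg} shows that every run of Algorithm~\ref{alg:avg} converges to a point or in direction, however small $p_{\min}$ is.

\section{Conclusion}\label{sec:con}

For definable objectives that are bounded below and have a locally Lipschitz gradient, the gradient method with average line search needs no hypothesis on its iterates: it converges to a stationary point or in direction. The max line search has this property when the gradient is globally Lipschitz continuous, and it can lose it otherwise. The two rules, whose guarantees agree in the presence of an accumulation point, therefore differ in its absence. For composite problems we obtained convergence in direction in cases (B) and (C), and showed that both conditions in (B) are needed.

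We have not obtained a rate for the convergence of the directions. Our counterexamples vary the trial stepsize, so they leave open what can happen when it is held constant.

\begin{thebibliography}{99}\small

\bibitem{BBMS} P.~B\'egout, J.~Bolte, T.~Mariotti, and F.~Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18(2):556--572, 2007.

\bibitem{Cai} Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey, and P.~L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. In \emph{International Conference on Machine Learning}, 2025.

\bibitem{CS} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

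\bibitem{DJK} T.~Do, A.~Jentzen, and B.~Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Gr} V.~Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. \emph{J. Differential Equations}, 233(1):22--41, 2007.

\bibitem{GLL} L.~Grippo, F.~Lampariello, and S.~Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23(4):707--716, 1986.

\bibitem{JT} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. In \emph{Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem{JKM} X.~Jia, C.~Kanzow, and P.~Mehlitz. Convergence analysis of the proximal gradient method in the presence of the Kurdyka--{\L}ojasiewicz property without global Lipschitz assumptions. \emph{SIAM J. Optim.}, 33(4):3038--3056, 2023.

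\bibitem{JW} X.~Jia and K.~Wang. Convergence analysis of nonmonotone proximal gradient methods under local Lipschitz continuity and Kurdyka--{\L}ojasiewicz property. arXiv:2411.19256, 2024.

\bibitem{JW2} X.~Jia and K.~Wang. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--{\L}ojasiewicz property. arXiv:2612.50481, 2027.

\bibitem{KL} C.~Kanzow and L.~Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka--{\L}ojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376, 2024.

\bibitem{KM} C.~Kanzow and P.~Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. \emph{J. Optim. Theory Appl.}, 195(2):624--646, 2022.

\bibitem{Ku} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48(3):769--783, 1998.

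\bibitem{KMP} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Ann. of Math.}, 152(3):763--792, 2000.

\bibitem{KP} K.~Kurdyka and A.~Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.}, 43:137--177, 2006.

\bibitem{LS} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem{LMS} P.~Liu, B.~Mordukhovich, and H.~Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

\bibitem{QTPQ} Y.~Qian, T.~Tao, S.~Pan, and H.~Qi. GLL-type nonmonotone descent methods revisited under Kurdyka--{\L}ojasiewicz property. arXiv:2504.11385, 2025.

\bibitem{Ryu} E.~K. Ryu. Cosmic divergence, weak cosmic convergence, and fixed points at infinity. arXiv:1709.02838, 2017.

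\bibitem{Wi} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9(4):1051--1094, 1996.

\bibitem{ZH} H.~Zhang and W.~W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.}, 14(4):1043--1056, 2004.

\end{thebibliography}

\end{document}
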